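# The Hardest Binomial Mixture to Approximate with √n ≪ K ≪ n Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an output of the binomial channel with $n$ trials can be approximated by the output of an input with $K$ mass points. Recent support-size bounds rest on the fact that the Beta-binomial output of $X_r\sim\mathrm{Beta}(1/2,1/2)$ is hard to approximate in this sense. We ask whether it is the hardest.

Suppose that $K/\sqrt n\to\infty$ and $K/n\to0$. In total variation the answer is yes. The worst error over all inputs and the error for the Beta-binomial are both asymptotic to $\frac2\pi\big[\binom{2n}{n+2K}/\binom{2n}{n}\big]^{1/2}$. For a fixed input $P_X$, the error is asymptotically at most $\exp(-\mathsf D(P_{X_r}\|P_X))$ times this value, with equality under a mild integrability condition. In $\chi^2$ divergence the answer is no. We find the best $K$-point $\chi^2$ approximation of the Beta-binomial exactly whenever $2K\le n$, and show that in the same regime another mixture is harder by a constant factor.

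## I. Introduction

The binomial channel with $n$ trials is given by
$$P_{Y|X}(y|x)=\binom ny x^y(1-x)^{n-y},\qquad x\in[0,1],\ y\in\{0,\dots,n\}.$$
For an input $P_X$ with output $P_Y$, define
$$T_{n,K}(P_X)=\min_{Q_X}\mathrm{TV}(Q_Y,P_Y),\qquad \chi^2_{n,K}(P_X)=\min_{Q_X}\chi^2(Q_Y\|P_Y),$$
where $Q_X$ ranges over inputs with at most $K$ mass points. By de Finetti's theorem, these quantities also measure how well $K$ coins can reproduce the first $n$ terms of an infinite exchangeable binary sequence.

The reference input $X_r\sim\mathrm{Beta}(1/2,1/2)$ is Jeffreys' prior, and it asymptotically maximizes mutual information [5], [6]. Baniasadi, Favano, Barletta and Dytso [1] used its output $P_{Y_r}$ to bound the support size of the capacity-achieving input; see also [2]. Their key estimate is
$$\chi^2_{n,K}(P_{X_r})\ge\frac{L-K}{2L}\lambda_{2L-2}\quad\Big(K<L\le\frac{n+2}2\Big),\qquad \lambda_k:=\frac{\binom{2n}{n+k}}{\binom{2n}{n}}.\tag{1}$$
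It adapts a method of Ma, Wu and Yang [3], who found the number of components needed to approximate Gaussian mixtures up to constant factors. A local Gaussian version appears in [4].

In [1], the Beta-binomial is chosen because it is close to the capacity-achieving output. In this work, we ask whether it is also extremal for the approximation problem itself. To our knowledge, this question has not been considered. We answer it when
$$n\to\infty,\qquad K/\sqrt n\to\infty,\qquad K/n\to0.\tag{2}$$
The errors here can be as small as $\exp(-n^{1-o(1)})$, and we determine the total variation error up to a factor $1+o(1)$.

Several of our ideas come from classical approximation theory. Square-wave test functions go back to Favard, Akhiezer and Krein, and are standard in optimal quadrature [8]. Szegő-type geometric means appear in the rational approximation of Markov functions [7]. Our exact $\chi^2$ formula uses the interpolation argument of Cohn and Kumar [9].

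### A. Main Contributions and Outline

First, we show that under (2) the Beta-binomial is asymptotically the hardest binomial mixture in total variation; see Theorem 1. Second, we quantify how much easier a fixed input is; see Theorem 2. Third, we replace (1) by an equality and show that the extremal property fails for $\chi^2$; see Theorems 3 and 4.

Section II collects preliminaries, and Section III states the results. Section IV develops the estimates that connect the channel with Fourier analysis on the circle. The theorems are proved in Section V, and Section VI lists open questions.

### B. Notation

Logarithms are natural. Limits are taken under (2), and we put
$$N=2K,\qquad \rho=N/\sqrt n,\qquad v=\operatorname{artanh}(N/n),\qquad J=\lceil\sqrt{n/\rho}\,\rceil .$$
Thus $\rho\to\infty$, $v\sim\rho/\sqrt n\to0$, and $1/v\ll J\ll\sqrt n$. Constants $C,c>0$ may depend on parameters held fixed, but not on $n$.

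Integrals, convolutions and norms on the circle use normalized Lebesgue measure, and $\mathrm{GM}(f)=\exp\int\log|f|$. We write $f^{[s]}(\theta)=f(e^{-s+i\theta})$. The Fejér kernel is $\mathcal F_L(\theta)=\frac{1-\cos L\theta}{L(1-\cos\theta)}$. Expectations $\mathbb E$ of functions of $y$ are under $P_{Y_r}$. Finally, $t=1-2y/n=\cos\vartheta$ with $\vartheta\in[0,\pi]$.

## II. Preliminaries

### A. Orthogonal Polynomials

Put $x=\sin^2(\theta/2)$, and identify a measure on $[0,1]$ with the corresponding even measure $\eta$ of the same mass on the circle. Write $\hat\eta(k)=\int\cos k\theta\,d\eta$. Then $P_{X_r}$ becomes Lebesgue measure, and a $K$-point input has at most $N$ atoms.

Let $(Ag)(\theta)=\sum_yg(y)P_{Y|X}(y|x)$, and define $H_k$ by $AH_k=\cos k\theta$ for $0\le k\le n$. By [2, Prop. 3], the $H_k$ are orthogonal under $P_{Y_r}$, and $\mathbb EH_k^2=1/(2\lambda_k)$ for $k\ge1$. Set $\Psi_k=\sqrt{\lambda_k}H_{|k|}$ and $R_\eta(y)=\int P_{Y|X}(y|x)\,d\eta/P_{Y_r}(y)$. Orthogonality gives
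$$R_\eta=\sum_{|k|\le n}\sqrt{\lambda_k}\,\hat\eta(k)\Psi_k,\qquad \mathbb E[R_\eta\Psi_k]=\sqrt{\lambda_k}\,\hat\eta(k),\qquad \mathbb ER_\eta^2=\sum_{|k|\le n}\lambda_k\hat\eta(k)^2.\tag{3}$$
The outputs of inputs $\mu,\nu$ are at total variation distance $\frac12\mathbb E|R_{\mu-\nu}|$. We also have
$$\tfrac12\log\frac{\lambda_{k-1}}{\lambda_k}=\operatorname{artanh}\frac{2k-1}{2n+1}.\tag{4}$$
Hence $\lambda_k$ is log-concave and $\log\lambda_N\sim-\rho^2$.

By [2, Prop. 2], $1/(\pi P_{Y_r}(y))^2$ lies between $(y+\frac14)(n-y+\frac14)$ and $(y+\frac12)(n-y+\frac12)$. So $\vartheta$ falls in any interval of length $n^{-1/2}$ with probability at most $Cn^{-1/2}$. Completeness of the $H_k$ gives
$$\sum_{|k|\le n}\Psi_k(y)^2=\frac1{P_{Y_r}(y)}\le Cn(\sin\vartheta+n^{-1/2}).\tag{5}$$

### B. Three-Term Recurrence

Differentiating the binomial law gives $A(tg)=(\cos\theta-n^{-1}\sin\theta\,\partial_\theta)Ag$. With $g=H_k$, this becomes
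$$2t\Psi_k=\gamma_{k+1}\Psi_{k+1}+\gamma_k\Psi_{k-1},\qquad \gamma_k=\sqrt{(n+k)(n-k+1)}/n.\tag{6}$$
As in [12], put $E_k=(\gamma_k^2-t^2)\Psi_k^2+(\gamma_k\Psi_{k-1}-t\Psi_k)^2$. By (6), $E_{k+1}-E_k=(\gamma_{k+1}^2-\gamma_k^2)\Psi_k^2\le0$ for $k\ge1$, and $E_1=\gamma_1^2-t^2$. Therefore
$$(\gamma_{|k|}^2-t^2)\Psi_k^2\le2.\tag{7}$$

### C. Multipliers on the Circle

A *window* is a real sequence $m$ supported in $|j|\le4\sqrt n$. Its norm is
$$\|m\|_*=\sup|m|+\sqrt n\sup|\nabla m|+n\sup|\nabla^2m|,$$
where $\nabla$ is the difference operator. It is *normalized* if $m_0=1$ and $\|m\|_*=O(1)$. Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\beta_j=\beta(j/\sqrt n)$.

Suppose a sequence is supported in $|j|\le4L$, is bounded by $a$, and has differences bounded by $a/L$. Then it is a Fourier multiplier of norm at most $Ca$ on $L^1$ and $L^\infty$. This follows from Cauchy–Schwarz with the weight $1+L^2|1-e^{i\theta}|^2$. In particular:

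**(M)** On trigonometric polynomials of degree $O(J)$, a normalized window differs from the identity by $o(1)$ in operator norm.

**Lemma 1.** Let $s\asymp v$, and let $f=f_n$ be Laurent polynomials with $\|f^{[0]}\|_1,\|f^{[s]}\|_1\le M$. For fixed $\tau\in(0,1)$,
$$\|f^{[\tau s]}-\mathcal F_J*f^{[\tau s]}\|_1\to0,\qquad \|f^{[\tau s]}\|_1\le M^{1-\tau}\|\mathcal F_J*f^{[s]}\|_1^\tau+o(1).$$

*Proof.* By Hardy's convexity theorem [13], $\log\|f^{[r]}\|_1$ is convex in $r$. So the norm is at most $M$ on all intermediate circles, and Cauchy's formula gives $\|\partial_\theta f^{[\tau s]}\|_1\le C/s$. The first claim follows because $Js\to\infty$. For the second, apply convexity to the Fejér mean of $f$. ∎

## III. Main Results

The *Chebyshev input* with $K$ points puts mass $1/K$ at $\sin^2\frac{(2j-1)\pi}{4K}$ for $j=1,\dots,K$.

### A. The Hardest Mixture in Total Variation

**Theorem 1.** Under (2),
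$$\sup_{P_X}T_{n,K}(P_X)\ \sim\ T_{n,K}(P_{X_r})\ \sim\ \frac2\pi\sqrt{\lambda_{2K}}.$$
The Chebyshev input approximates $P_{Y_r}$ with asymptotically this error. Any sequence of inputs that asymptotically attains the supremum converges weakly to $P_{X_r}$.

*Proof.* See Section V-C. ∎

The next result covers individual inputs.

**Theorem 2.** Fix $P_X$. Under (2),
$$\limsup\frac{T_{n,K}(P_X)}{T_{n,K}(P_{X_r})}\le\exp\big(-\mathsf D(P_{X_r}\|P_X)\big).$$
Let $w$ be the density, with respect to $P_{X_r}$, of the absolutely continuous part of $P_X$. If $\int w^{-a}\,dP_{X_r}<\infty$ for some $a>0$, then the limit exists and equality holds.

*Proof.* See Section V-C. ∎

Three remarks are in order.

- The supremum in Theorem 1 includes inputs that depend on $n$ and $K$. If also $K=o(n^{3/4})$, it is asymptotic to $\frac2\pi e^{-2K^2/n}$.
- Every Beta input satisfies the integrability condition. For the uniform input, the limiting ratio is $\pi/4$.
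- A smooth input loses asymptotically $\mathsf D(P_X\|P_{X_r})$ in mutual information relative to $X_r$ [5]. Theorem 2 involves the divergence in the opposite direction.

### B. The $\chi^2$ Divergence

**Theorem 3.** For all $n$ and $K\ge1$ with $2K\le n$,
$$\chi^2_{n,K}(P_{X_r})=2\sum_{l\ge1}\lambda_{2Kl},$$
where $\lambda_k=0$ for $k>n$. The Chebyshev input is the unique minimizer.

*Proof.* See Section V-D. ∎

Under (2), this value exceeds the best bound in (1) by a factor of order $K^2/n$. It is nevertheless not the worst case.

**Theorem 4.** Assume (2), and let $P_X^{(n)}$ be the Chebyshev input with $K+\lceil3/(2v)\rceil$ points. Then
$$\liminf\frac{\chi^2_{n,K}(P_X^{(n)})}{\chi^2_{n,K}(P_{X_r})}\ge1+\frac1{2+e^6}.$$

*Proof.* See Section V-E. ∎

## IV. On Transferring Estimates Between the Channel and the Circle

For an integer center $|k_0|\le n/2$ and a window $m$, define
$$\kappa_y(\theta)=\sum_jm_j\Psi_{k_0+j}(y)e^{ij\theta},\qquad \gamma=\sqrt{1-k_0^2/n^2}.$$
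The following bounds hold up to the endpoints of the input and output alphabets.

**Proposition 1.** Let $\theta'=\arccos(\gamma\cos\theta)$. For large $n$ and all $\theta$, $y$ and $S\ge0$,
$$\mathbb E\big[|\kappa_Y(\theta)|\,\mathbf 1\{|\vartheta-\theta'|\ge S/\sqrt n\}\big]\le C\|m\|_*(1+S)^{-1/2},\tag{8}$$
$$\|\sin^2\theta\cdot\kappa_y\|_1\le C\|m\|_*(\sin\vartheta+n^{-1/2})^{1/2}.\tag{9}$$

*Proof.* Assume $\|m\|_*\le1$. We use the elementary inequality
$$|\cos a-\cos b|\ge c|a-b|(\sin b+|a-b|),\qquad a,b\in[0,\pi].\tag{10}$$
On the window, $|\gamma_k-\gamma|\le C(|k_0|/n+n^{-1/2})n^{-1/2}$. Also,
$$m_{j-1}e^{-i\theta}+m_{j+1}e^{i\theta}-2m_j\cos\theta=O(n^{-1}+|\sin\theta|n^{-1/2}).$$
By (6), the $O(\sqrt n)$ coefficients of $(t-\gamma\cos\theta)\kappa_y(\theta)$ with respect to the $\Psi_k$ are therefore $O((\sin\theta'+n^{-1/2})n^{-1/2})$. Orthogonality and (10) give
$$\mathbb E\big[(1+n(\vartheta-\theta')^2)|\kappa_Y(\theta)|^2\big]\le C\sqrt n.$$
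The expectation of $(1+n(\vartheta-\theta')^2)^{-1}$ over the event in (8) is at most $C/(\sqrt n(1+S))$. Cauchy–Schwarz proves (8).

Now fix $y$. By (6), the $j$-th Fourier coefficient of $(t-\gamma\cos\theta)\kappa_y$ is $O(n^{-1/2})(|\Psi_{k_0+j-1}|+|\Psi_{k_0+j+1}|)$. Hence
$$\int\big(1+n(t-\gamma\cos\theta)^2\big)|\kappa_y|^2\le C\Sigma,\qquad \Sigma=\sum_{|j|\le4\sqrt n+2}\Psi_{k_0+j}(y)^2.\tag{11}$$
Put $q=(1-t^2/\gamma^2)_+\le\sin^2\vartheta$. Since $\sin^2\theta\le q+C|t-\gamma\cos\theta|$, Cauchy–Schwarz and (10) yield
$$\|\sin^2\theta\cdot\kappa_y\|_1^2\le C\Sigma\,(n^{-1}+q^{3/2}n^{-1/2}).$$
The term $\Sigma/n$ is bounded by (5). If $q\le C_1n^{-1/2}$, the second term is at most $C\Sigma/n$. Otherwise, for $C_1$ large, (7) gives $\Sigma\le C\sqrt n/q$, so the second term is at most $C\sqrt q$. This proves (9). ∎

For the center $k_0=N$ we need asymptotics. For real $y$ away from the endpoints, put
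$$\phi_k=\arccos(t/\gamma_k),\qquad \Phi(y)=\sum_{k=1}^N\phi_k,\qquad \phi(y)=\arccos(t/\gamma).$$

**Proposition 2.** Let $k_0=N$ and fix $\delta>0$.

(i) Uniformly for $\sin\vartheta\ge\delta$ and $|j|\le5\sqrt n$, we have $\Psi_{N+j}(y)=\cos(\Phi+j\phi)+o(1)$. Moreover, $\Phi'\sim2v/\sin\vartheta$ and $\Phi''=O(v/n)$.

(ii) For a normalized window, $\|\kappa_y-\sum_jm_j\cos(\Phi+j\phi)e^{ij\theta}\|_1\to0$ uniformly for $\sin\vartheta\ge\delta$.

(iii) Let $m_j=\mathsf m(j/\sqrt n)$, where $\mathsf m$ is a fixed smooth positive-definite real function supported in $[-1,1]$ with $\mathsf m(0)=1$. Put
$$c_n(\theta)=\sup_\varphi\mathbb E\big|2\operatorname{Re}(e^{i\varphi}\kappa_Y(\theta))\big|.$$
Then $c_n\le C_0$ everywhere, and $c_n(\theta)\le4/\pi+o(1)$ uniformly for $|\sin\theta|\ge\delta$.

*Proof.* (i) Define $Z_k\in\mathbb C$ by $\Psi_k=\operatorname{Re}Z_k$ and $\Psi_{k-1}=\operatorname{Re}(Z_ke^{-i\phi_k})$. Then $Z_1=e^{i\phi_1}$, and (6) reads $\Psi_{k+1}=(\gamma_k/\gamma_{k+1})\operatorname{Re}(Z_ke^{i\phi_k})$. For $k\le2N$ we have $\sin\phi_k\ge\delta/2$, so
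$$Z_{k+1}=Z_ke^{i\phi_{k+1}}\big(1+O(\gamma_k-\gamma_{k+1})\big).$$
These errors sum to $O(v^2)$. On the window, $\phi_k-\phi=O(v/\sqrt n)$, which gives the first claim. The other two follow by differentiating $\Phi$.

(ii) By (i), both kernels satisfy (11) with $\Sigma=O(\sqrt n)$, and their difference has $L^2$ norm $o(n^{1/4})$. Its $L^1$ norm is thus $o(1)$ on the set $|t-\gamma\cos\theta|\le S/\sqrt n$, and $O(S^{-1/2})$ off this set. Let $S\to\infty$.

(iii) The first claim is (8) with $S=0$. For the second, take $\theta\in(0,\pi)$ by symmetry. By (8), at a cost $O(S^{-1/2})$ we may restrict to $|\vartheta-\theta'|\le S/\sqrt n$. There, (i) gives
$$2\kappa_y(\theta)=e^{-i\Phi}\mathcal K(\theta-\phi)+o(\sqrt n),\qquad \mathcal K(\theta)=\sum_jm_je^{ij\theta}\ge0.$$
Also $P_{Y_r}(y)\sim\phi'(y)/\pi$.

On a block of $J$ consecutive values of $y$, the quantity $\mathcal K(\theta-\phi)$ varies by $o(\sqrt n)$. On the same block, $\Phi$ is affine up to $o(1)$, has slope tending to zero, and covers a growing number of periods. The block average of $|\cos(\Phi-\varphi)|$ is therefore $2/\pi+o(1)$, uniformly in $\varphi$. Since $\int_{-\pi}^{\pi}\mathcal K\,d\theta/\pi=2$, the claim follows. ∎

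## V. Proofs

### A. A Uniform Upper Bound

**Proposition 3.** Fix a positive continuous even function $V$. Uniformly over inputs $\nu$,
$$T_{n,K}(\nu)\le\frac2\pi\sqrt{\lambda_N}\left(\frac{\int V\,d\nu}{\mathrm{GM}(V)}+o(1)\right).$$

*Proof.* By weak continuity in $\nu$, we may assume that $\nu$, viewed on $[0,\pi]$, is supported in a compact interval $I\subset(0,\pi)$.

*Step 1: Weights.* Put $\omega=1+C_0\cos^{2q}\theta$ for a fixed integer $q$. Proposition 2(iii) gives $c_n\le\frac4\pi\omega+o(1)$ uniformly. Also $\mathrm{GM}(\omega)\to1$ as $q\to\infty$.

Fix $a>0$ and a finite Blaschke product $B$ with real coefficients, and put $\Omega=e^{-a|B'|}$ on the circle. The function $|B'|$ is the sum of the Poisson kernels at the zeros of $B$. Hence the functions $a|B'|$ are uniformly dense among positive continuous even functions, and $\Omega$ can approximate a constant multiple of $V/\omega$. It therefore suffices to prove the bound with
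$$\alpha=\frac{\int\omega\Omega\,d\nu}{\mathrm{GM}(\Omega)}$$
in place of $\int V\,d\nu/\mathrm{GM}(V)$.

*Step 2: The approximant.* Fix $\epsilon\in(0,1)$ and put $s=(1+\epsilon)v$. Let $G$ be the heat kernel on the circle with $\hat G(k)=e^{-sk^2/(2N)}$. For $f\in H^\infty$ and $L\ge0$, comparing coefficients gives
$$G*(z^Lf)=\hat G(L)\,z^L\,\big(G*f^{[sL/N]}\big)\qquad\text{on }|z|=1.\tag{12}$$

Let $b=z^MB^{\lfloor a/s\rfloor}$, with $M$ chosen so that $\deg b=N-2$. The square wave
$$\sigma=\pm\operatorname{sign}\operatorname{Re}b=\pm\frac4\pi\operatorname{Re}\Big(b-\frac{b^3}3+\frac{b^5}5-\cdots\Big)$$
is even and changes sign at exactly $N-2$ points $\theta_i\in(0,\pi)$. Choose the sign so that $\int G*(\omega\sigma)\,d\nu\ge0$.

The kernel $g_\xi(\theta)=G(\xi-\theta)+G(\xi+\theta)$ is a multiple of the transition density of reflected Brownian motion. It is strictly totally positive on $(0,\pi)^2$ [11].

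We use the Markov–Krein theorem [10, Chs. II–III]. Suppose that $d$ functions form a Chebyshev system on $I$, and that $\nu$ has more than $d/2+1$ support points. Then two positive measures, the principal representations, have the same $d$ integrals as $\nu$ and at most $d/2+1$ atoms each. For every further function that extends the system with positive determinants, the upper representation maximizes its integral among positive measures with those $d$ integrals. The lower representation minimizes it.

If $\nu$ has at most $K$ atoms, there is nothing to prove. Otherwise, apply the theorem to the functions $g_{\theta_i}$, extended by $(-1)^{\#\{i:\theta_i>\xi\}}g_\xi$. One of the two representations is a positive measure $\mu$ with at most $K$ atoms such that
$$\sigma\cdot(G*\eta)\ge0,\qquad \eta=\mu-\nu.$$

*Step 3: The error on the circle.* Apply (12) with $L=M-2q$ and $f=z^{2q}\omega B^{\lfloor a/s\rfloor}$. Here $N-L=O(1/v)=o(N)$, so $|f^{[sL/N]}|\to\omega\Omega$ uniformly. Moreover,
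$$\hat G(L)/\hat G(N)\to e^{a\deg B}=1/\mathrm{GM}(\Omega).$$
Again by (12), $|G*(\omega b^l)|\le C\hat G(lM-2q)$, so the harmonics with $l\ge3$ contribute $o(\hat G(N))$ in total. Therefore
$$\int\omega|G*\eta|=\int G*(\omega\sigma)\,d\eta\le\int G*(\omega\sigma)\,d\mu\le\frac4\pi\hat G(N)\int\Big(\frac{\omega\Omega}{\mathrm{GM}(\Omega)}+o(1)\Big)d\mu.$$

Since $\omega\ge1$, the mass of $\mu$ is $1+O(\hat G(N))$, and $\|G*\eta\|_1\to0$. In particular $\|\eta\|\le3$ for large $n$, and $\int\omega\Omega\,d\eta\to0$. With $u=G*\eta/\hat G(N)$, we obtain
$$\|\omega u\|_1\le\tfrac4\pi\alpha+o(1).\tag{13}$$

By (4) and the convexity of $\operatorname{artanh}$,
$$\frac{\sqrt{\lambda_k}\,\hat G(N)}{\sqrt{\lambda_N}\,\hat G(k)}\le\exp\Big(-\frac{\epsilon v(N^2-k^2)}{2N}\Big),\qquad |k|\le N.\tag{14}$$
Taking $k=0$ shows that normalizing $\mu$ changes the error by $o(\sqrt{\lambda_N})$. It remains to bound $\mathbb E|R_\eta|/\sqrt{\lambda_N}$.

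*Step 4: Frequencies away from $N$.* Split the series (3) with the cutoff $\beta_{|k|-N}$. Divide the part outside this band into windows by a smooth partition of unity at scale $\sqrt n$, and apply (8) with $S=0$ to each window.

For $|k|\le N-\sqrt n$, express $\hat\eta$ through $\hat u$ and use (13) and (14). There are $O(\rho)$ windows, each of norm $O(\rho^2e^{-\epsilon\rho/2})$.

For $N+\sqrt n\le|k|\le n/2$, use $\|\eta\|\le3$. By (4), the $l$-th window has norm $O((\rho+l)^2e^{-c\rho l})$.

Stop the partition between $n/3$ and $n/2$. By (3), the remainder has $L^2$ norm $O((n\lambda_{\lfloor n/3\rfloor}/\lambda_N)^{1/2})$. All three contributions are $o(1)$.

*Step 5: The central band.* Put
$$\mathcal D(z)=\sum_j\beta_j\hat G(j)\hat\eta(N+j)z^j.$$
The coefficients of $\mathcal D^{[s]}$ are $\beta_j\hat u(N+j)$. Thus $\mathcal D^{[0]}$ and $\mathcal D^{[s]}$ are bounded in $L^1$, with an eventual bound independent of $\epsilon$.

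Test $u$ against translates of $\mathcal F_J$ multiplied by $\operatorname{sign}\cos(N\theta-\varphi)$, and optimize $\varphi$. This gives, pointwise,
$$\tfrac4\pi|\mathcal F_J*\mathcal D^{[s]}|\le\mathcal F_J*|u|+\tfrac4\pi\sum_{l\ge3}|\mathcal F_J*(e^{-ilN\theta}u)|.$$
By (12), the $l$-th summand has $L^1$ norm at most $3\hat G(lN-J)/\hat G(N)$. Hence (13) gives $\|\omega\,\mathcal F_J*\mathcal D^{[s]}\|_1\le\alpha+o(1)$.

The fixed polynomial $\omega$ commutes with Fejér averaging and with these changes of radius, up to $o(1)$. Apply Lemma 1 to $\omega\mathcal D$ with $\tau=1/(1+\epsilon)$. For $D=\mathcal D^{[v]}$, we get
$$\|\omega D\|_1\le C^{1-\tau}\alpha^\tau+o(1),\tag{15}$$
with $C$ independent of $\epsilon$. The same lemma gives $\|D-\mathcal F_J*D\|_1\to0$.

The central band of $R_\eta/\sqrt{\lambda_N}$ equals
$$2\sum_jm_j\hat D(j)\Psi_{N+j}=2\operatorname{Re}\int D\,\overline{\kappa_y},\qquad m_j=\beta\Big(\frac j{2\sqrt n}\Big)\sqrt{\frac{\lambda_{N+j}}{\lambda_N}}\,\frac{e^{vj}}{\hat G(j)}.$$
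This window is normalized by (4). Using (8), (M) and $\|D-\mathcal F_J*D\|_1\to0$, we may replace it by the window of Proposition 2(iii) at a cost $o(1)$. The expected absolute value of the band is then at most
$$\int c_n|D|+o(1)\le\tfrac4\pi\|\omega D\|_1+o(1).$$
Insert (15), let $\epsilon\to0$, and divide by two. ∎

### B. A Matching Lower Bound

**Proposition 4.** Fix an input $\nu$ whose absolutely continuous part has density $w$, with $\int w^{-a}<\infty$ for some $a>0$. Then
$$\liminf T_{n,K}(\nu)/\sqrt{\lambda_N}\ge\tfrac2\pi\mathrm{GM}(w).$$

*Proof.* Let $\mu$ be an optimal $K$-point input. Put $\eta=\mu-\nu$, and now let $u=R_\eta/\sqrt{\lambda_N}$. Proposition 3 gives $\mathbb E|u|\le C$. For fixed $k$, the function $H_k$ is bounded uniformly in $n$ by (6). Hence $\hat\eta(k)=O(\sqrt{\lambda_N})$.

Use the cutoff $\beta_{k-N}$ to split
$$F(z)=\sum_{k\ge1}\hat\eta(k)z^k=F_{\rm lo}(z)+z^N\mathcal G(z)+F_{\rm hi}(z),\qquad \mathcal G(z)=\sum_j\beta_j\hat\eta(N+j)z^j.$$
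Here $F_{\rm lo}$ has frequencies at most $N-\sqrt n$, and $F_{\rm hi}$ has frequencies at least $N+\sqrt n$.

Fix $q$ and put $W=1-\cos^{2q}\theta$, regarded also as a Laurent polynomial. Define $\mathcal H(z)=W(e^vz)\mathcal G(z)$. We bound $\mathcal H$ from above through the channel, and from below through the number of atoms of $\mu$.

*Step 1: The error controls $\mathcal H$.* By (3), $\mathcal G^{[v]}(\theta)=\mathbb E[u\,\kappa_Y(\theta)]$ for the normalized window $m_j=\beta_je^{-vj}\sqrt{\lambda_N/\lambda_{N+j}}$. Since $W\le q\sin^2\theta$, (9) gives $\|\mathcal H^{[v]}\|_1\le C$. Also $\|\mathcal H^{[0]}\|_1\le C$, because $\|\eta\|\le2$. We claim that
$$\|\mathcal F_J*\mathcal H^{[v]}\|_1\le\tfrac\pi4\,\mathbb E|u|+o(1).\tag{16}$$

By duality, the left side is $\mathbb E[u\int WD\kappa_Y]$ for a trigonometric polynomial $D$ of degree at most $J$, with real coefficients and $|D|\le1$. Take a Lipschitz cutoff $\psi(t)\in[0,1]$ that equals $1$ for $\sin\vartheta\ge2\delta$ and $0$ for $\sin\vartheta\le\delta$. By (9), Proposition 2(ii) and (M),
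$$\int WD\kappa_y=\operatorname{Re}\zeta(y)+o(1)+O(\sqrt\delta),\qquad \zeta=\psi\cdot(WD)(-\phi)\,e^{i\Phi}.$$
Bernstein's inequality shows that the amplitude $\zeta e^{-i\Phi}$ has derivative $O(J/n)=o(n^{-1/2})$ in $y$.

For $r<1$, we have $|\frac4\pi\operatorname{Re}\arctan(r\zeta)|\le1$. Expand this function in powers of $\zeta$. Letting $r\to1$ and $\delta\to0$ at the end, (16) follows once we show that $\mathbb E[u\zeta^l]\to0$ for each fixed $l\ge3$.

Let $g$ be the $\mathcal N(0,n)$ density, and set
$$\tilde\zeta(y)=\int\zeta(y')^l\,e^{il\Phi'(y')(y-y')}g(y-y')\,dy'.$$
The bounds on the amplitude and on $\Phi''$ give $\sup|\tilde\zeta-\zeta^l|\to0$.

We estimate $A\tilde\zeta$ at an arbitrary input $x$. By Hoeffding's bound, the range $|y'-nx|>2N$ contributes at most $2e^{-8\rho^2/5}$. In the remaining range, $4x(1-x)\sim\sin^2\vartheta(y')$ on the support of $\zeta$.

Write $g(y)$ as $(2\pi n)^{-1/2}$ times the mean of $e^{iZy/\sqrt n}$, with $Z$ standard normal. The event $|Z|>2\rho$ has probability at most $2e^{-2\rho^2}$. Off this event, the frequency $\xi=l\Phi'(y')+Z/\sqrt n$ tends to zero and is at least $(4-o(1))v/\sin\vartheta(y')$. Hence
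$$|1-x+xe^{i\xi}|^n\le e^{-2nx(1-x)\sin^2(\xi/2)}\le e^{-(2-o(1))\rho^2}.$$
Integrating over $y'$ costs a factor $O(\rho)$. So $\|A\tilde\zeta\|_\infty\le e^{-\rho^2}$ for large $n$, and
$$\mathbb E[u\tilde\zeta]=\lambda_N^{-1/2}\int A\tilde\zeta\,d\eta\to0.$$
This proves (16).

*Step 2: The outer frequencies are negligible.* Let $p=1/4$. On the circle, $2\operatorname{Re}F_{\rm lo}$ has coefficients
$$(1-\beta_{|k|-N})\sqrt{\lambda_N/\lambda_k}\;\mathbb E[u\Psi_k],\qquad |k|<N.$$
By (4), this multiplier is a sum of $O(\rho)$ windows of norm $O(\rho^2e^{-\rho/2})$. Thus (9) gives $\|\sin^2\theta\operatorname{Re}F_{\rm lo}\|_1\le C\rho^3e^{-\rho/2}$.

Kolmogorov's theorem [13] says that the analytic projection maps finite measures boundedly into $H^{p'}$ for every $p'<1$. Commuting this projection with $\sin^2\theta$ changes only finitely many coefficients, each by $O(\sqrt{\lambda_N})$. Hölder's inequality then removes the weight and gives
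$$\|F_{\rm lo}\|_{H^p}\le Ce^{-\rho/3}.\tag{17}$$

Kolmogorov's theorem also bounds $F$ in $H^p$, so $F_{\rm hi}$ is bounded in $H^p$. As $F_{\rm hi}$ vanishes to order at least $N+\sqrt n$ at the origin,
$$\|(z^{-N}F_{\rm hi})^{[s]}\|_p\le Ce^{-s\sqrt n}.\tag{18}$$

*Step 3: Counting zeros.* Write
$$\sum_{k\ge1}\hat\mu(k)z^k=\frac b{1-b},\qquad \sum_{k\ge1}\hat\nu(k)z^k=\frac h{1-h}.$$
Here $b$ is a Blaschke product of degree at most $N$, and $h$ is a fixed analytic self-map of the disc. Both vanish at $0$. Then
$$F=\frac{b-h}{(1-b)(1-h)}.$$
Almost everywhere on the circle, $w=(1-|h|^2)/|1-h|^2$ and $|F|\ge|\operatorname{Re}F|=w/2$.

The functions $1-b$ and $1-h$ are outer, with geometric mean one on every circle. So $\log(1-|h|)$ is integrable, and
$$\ell:=\int\log|F^{[0]}|=\int\log|1-\bar hb|=-\operatorname{Re}\sum_{l\ge1}\frac1l\int\bar h^lb^l.$$
Since $\hat\eta(k)\to0$ for every $k$, we have $b^l\to h^l$ weak-$*$. Dominated convergence gives
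$$\ell\to\int\log(1-|h|^2)=\int\log w.\tag{19}$$

For $r<1$, Rouché's theorem shows that $b-rh$ has at most $N$ zeros in the disc. Apply Jensen's formula and let $r\to1$, using $|b-rh|\ge1-|h|$ on the circle. This yields
$$\int\log|F^{[1/N]}|\ge\ell-1.\tag{20}$$

*Step 4: Convexity.* Put $U=|F-F_{\rm lo}|+e|z|^N|F_{\rm lo}|$. Its logarithm is subharmonic, so $\Lambda(s)=\int\log U^{[s]}$ is convex.

On $|z|=e^{-1/N}$ we have $U\ge|F|$, and (20) gives $\Lambda(1/N)\ge\ell-1$. On the unit circle, $U\le|F|(1+8|F_{\rm lo}|/w)$. Choose $a'>0$ with $2a'\le\min(p,a)$. By Cauchy–Schwarz and (17),
$$\Lambda(0+)-\ell\le C\int|F_{\rm lo}|^{a'}w^{-a'}\le Ce^{-a'\rho/3}.$$

Fix $\tau\in(0,1)$ and take $s=\tau v$. Then $1\le sN=O(\rho^2)$, so convexity gives $\Lambda(s)\ge\ell-sN-o(1)$.

Now multiply $|z|^{-N}U$ by $|W(e^vz)|$, and bound its geometric mean on $|z|=e^{-s}$ by its $L^p$ mean. By (17)–(19),
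$$\|\mathcal H^{[\tau v]}\|_1\ge\mathrm{GM}(W)\,\mathrm{GM}(w)-o(1).$$
Lemma 1 and (16) bound the left side by $C^{1-\tau}(\frac\pi4\mathbb E|u|)^\tau+o(1)$, with $C$ independent of $\tau$. Let $\tau\to1$ and then $q\to\infty$, so that $\mathrm{GM}(W)\to1$. Since $T_{n,K}(\nu)=\frac12\sqrt{\lambda_N}\,\mathbb E|u|$, the proof is complete. ∎

### C. Proof of Theorems 1 and 2

Proposition 3 with $V=1$ and Proposition 4 with $w=1$ give the asymptotics in Theorem 1. The Donsker–Varadhan formula states that
$$\inf_V\frac{\int V\,dP_X}{\mathrm{GM}(V)}=\exp\big(-\mathsf D(P_{X_r}\|P_X)\big),$$
with the infimum over positive continuous $V$. The right side equals $\mathrm{GM}(w)$. The two propositions therefore give Theorem 2.

If a sequence of inputs asymptotically attains the supremum, Proposition 3 shows that each weak limit point $P_X$ satisfies $\int V\,dP_X\ge\mathrm{GM}(V)$ for all $V$. Hence $P_X=P_{X_r}$.

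Finally, the Chebyshev input has $\hat\mu(lN)=(-1)^l$, and its other coefficients vanish. Log-concavity gives $\lambda_{lN}\le\lambda_N^l$. So $R_\mu-1=-2\sqrt{\lambda_N}\,\Psi_N+o(\sqrt{\lambda_N})$ in $L^2(P_{Y_r})$.

Proposition 2(i), with the block averaging used in (iii), gives $\mathbb E|\Psi_N|\to2/\pi$. Here the region $\sin\vartheta<\delta$ contributes $O(\sqrt\delta)$, because $\mathbb E\Psi_N^2=1/2$. ∎

### D. Proof of Theorem 3

Write a $K$-point input on the circle as $\mu=\sum_{i=1}^Np_i\delta_{\theta_i}$, allowing repeated points and zero weights. By (3) and the binomial theorem,
$$1+\chi^2(Q_Y\|P_{Y_r})=\sum_{i,j}p_ip_j\mathcal V(\cos(\theta_i-\theta_j)),\qquad \mathcal V(\xi)=\frac{2^n(1+\xi)^n}{\binom{2n}n}.$$

Let $r_1<\dots<r_{K-1}$ be the zeros of the second-kind Chebyshev polynomial $U_{K-1}$. Let $f$ be the Hermite interpolant of $\mathcal V$ at $-1,r_1,r_1,\dots,r_{K-1},r_{K-1}$, of degree at most $N-2$. The remainder formula gives $\mathcal V\ge f$ on $[-1,1]$, with equality only at these nodes.

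We use [9, Thm. 3.1]. It states that the monic polynomial formed from the $k$ smallest zeros of an orthogonal polynomial has nonnegative coefficients in the corresponding monic orthogonal basis. Each $U_l(\cos\theta)$ has nonnegative Fourier coefficients, and so does $1+\cos\theta$. All divided differences of $\mathcal V$ are nonnegative. Newton's formula therefore shows that $f(\cos\theta)$ has nonnegative Fourier coefficients.

Let $f_0$ be the mean of $f(\cos\theta)$. Then
$$1+\chi^2(Q_Y\|P_{Y_r})\ge f_0+(\mathcal V(1)-f(1))\sum_ip_i^2\ge f_0+\frac{\mathcal V(1)-f(1)}N.$$
The regular $N$-gon with equal weights attains equality, and (3) gives its value.

Conversely, equality forces $p_i=1/N$, and forces every difference $\theta_i-\theta_j$ with $i\ne j$ to be a nonzero multiple of $2\pi/N$ on the circle. An atom at $0$ or $\pi$ would appear twice in the list, so neither occurs. The only symmetric regular $N$-gon that remains is the Chebyshev input. ∎

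### E. Proof of Theorem 4

Put $L=\lceil3/(2v)\rceil$ and $k_1=N+2L$. Consider
$$\mathcal T=\mathcal F_N\mathcal F_L\Big[1+\tfrac12(1-\cos L\theta)\cos2L\theta\Big]=\mathcal F_N\mathcal F_L+\frac L{2N}(1-\cos N\theta)\mathcal F_L^2\cos2L\theta.$$
This polynomial is nonnegative and has degree less than $2N$. It vanishes at every $N$-th root of unity other than $1$. For every $K$-point input $\mu$,
$$\sum_k\hat{\mathcal T}(k)\hat\mu(k)^2\ge\frac{\mathcal T(0)}N=\hat{\mathcal T}(0)+2\hat{\mathcal T}(N).$$
Equivalently, $\sum_{k\ge1}d_k\hat\mu(k)^2\ge1$, where $d_k=\hat{\mathcal T}(k)/\hat{\mathcal T}(N)$.

For $k=N+j\ge L$, the first summand of $\mathcal T$ has coefficient
$$\frac1N\sum_i(i-j)_+(1-|i|/L)_+.$$
The second summand has coefficient zero at $N$ and nonpositive coefficients for $k\ge4L$. Summing gives $\hat{\mathcal T}(N)=(L^2-1)/(6N)$. With $\xi=3|j|/L$, it also gives
$$d_{N+j}\le(1-\xi/3)_+^3\quad(j\ge0),\qquad d_{N+j}\le e^{-\xi}+(2+o(1))\xi\quad(4L-N\le j<0).$$
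For $k<4L$ we have $d_k=O(\rho^2)$. At $k_1$, we have $d_{k_1}\to-\frac12$, because $\int\mathcal F_L^2\sim2L/3$.

By (4), $\lambda_{N+j}/\lambda_N\sim e^{-3j/L}$ uniformly on each range $|j|\le SL$. Also $\lambda_{N+j}/\lambda_N\ge e^{v|j|/2}$ for $-N\le j<0$. Since $e^{-\xi}+2\xi\le e^\xi$, it follows that $d_k\le(1+o(1))\lambda_k/\lambda_N$ uniformly for $1\le k<2N$. Consequently,
$$\sum_{\substack{1\le k<2N\\k\ne k_1}}\lambda_k\hat\mu(k)^2\ge(1-o(1))\lambda_N\Big(1+\tfrac12\hat\mu(k_1)^2\Big).$$

Let $\nu=P_X^{(n)}$. Its only nonzero coefficient in $1\le k<2N$ is $\hat\nu(k_1)=-1$, and $\lambda_{k_1}/\lambda_N\to e^{-6}$. Thus (3) gives
$$\frac{\mathbb ER_{\mu-\nu}^2}{2\lambda_N}\ge(1-o(1))\min_{r\in\mathbb R}\Big(1+\frac{r^2}2+e^{-6}(r+1)^2\Big)=1+\frac1{2+e^6}-o(1).$$

It remains to change the denominator from $P_{Y_r}$ to $P_Y$. The likelihood $P_{Y|X}(y|\cdot)$ is unimodal, with maximum at most $2\sqrt n\,P_{Y_r}(y)$ [1, proof of Lemma 3]. The midpoint rule for functions of bounded variation therefore gives $|P_Y/P_{Y_r}-1|\le4/\rho$. Hence
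$$\chi^2(Q_Y\|P_Y)\ge(1-o(1))\,\mathbb ER_{\mu-\nu}^2.$$
Theorem 3 gives $\chi^2_{n,K}(P_{X_r})\sim2\lambda_N$, which finishes the proof. ∎

## VI. Conclusion

For $\sqrt n\ll K\ll n$, the Beta-binomial output is asymptotically the hardest binomial mixture to approximate in total variation, and $\mathrm{Beta}(1/2,1/2)$ is the only fixed input with this property. Its best $\chi^2$ approximation has a closed form at every $n$, yet it is not the hardest target in that divergence.

Several questions are left open. Our total variation results do not cover $K=O(\sqrt n)$ or $K\asymp n$. The constant in Theorem 4 is not optimized, and the worst-case $\chi^2$ error remains to be determined. We also do not know whether the integrability condition in Theorem 2 can be removed.
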